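# The Memory Cost of True Online Learning with Non-Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear function approximation, true online TD(λ) reproduces the online λ-return algorithm while storing two vectors and a scalar. We ask how much memory this takes for a given non-linear value function, and answer the question for real-analytic value functions. Exact reproduction with bounded memory is possible if and only if every state value is affine in the weights. If no state value is affine, then for generic initial weights and λ a continuous backward view needs $t$ real numbers after $t$ steps, as many as the list of all rewards. Approximate reproduction is far cheaper. Under a stability condition, a method with $K$ weight vectors and at most $2K$ stored transitions follows the forward view for $T$ steps with error $C^T(\gamma\lambda)^{K^2}$. We prove that the quadratic exponent is optimal for every non-affine analytic value function. For accuracies $\varepsilon\le e^{-T}$, the required memory is therefore of order $\min\{T,\sqrt{\log(1/\varepsilon)}\}$.

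## 1. Introduction

Multi-step temporal-difference (TD) methods have two descriptions. A forward view says which target each visited state is moved towards, and a backward view says how to compute the result incrementally. The online forward view of van Seijen, Mahmood, Pilarski, Machado and Sutton (2016) redoes all past updates at each step, using the newest targets. For linear value functions, true online TD(λ) computes the same weights with memory that does not grow over time.

Those authors remark that an efficient exact backward view appears impossible for non-linear value functions, because their derivation needs a gradient that does not depend on the weights. This rules out one derivation. It leaves open whether a few extra traces would suffice for a sigmoid unit or a quadratic model, and it says nothing about approximation. We therefore ask: *given a value function, how much of the past must any algorithm remember in order to follow its online forward view?*

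The answer has three parts. First, any analytic non-linearity makes exact compression of the history impossible (Theorem 1). Second, reaching accuracy $\varepsilon$ takes on the order of $\sqrt{\log(1/\varepsilon)}$ real numbers, or $\log^{3/2}(1/\varepsilon)$ bits (Theorem 2). Both bounds apply to each non-affine value function separately. Third, a simple method attains these orders when the updates are stable and the required accuracy is high (Theorem 3).

Section 2 gives the setting. Section 3 describes the forward view as an evolving curve. Section 4 presents the lower bounds and Section 5 the matching method. Section 6 covers related work and Section 7 concludes. The longer proofs are in the appendices.

## 2. Background

### 2.1 The Online λ-Return Algorithm

We consider one stream of states $S_0,S_1,\dots$ from a finite set $\mathcal S$, with rewards $R_1,R_2,\dots$ from an interval $\mathcal I$ of positive length. The value of state $s$ is $V_s(\theta)$, where $V_s:\mathbb R^n\to\mathbb R$ is real-analytic. This covers networks of any depth with tanh, logistic, softplus, GELU or polynomial activations. We fix $\alpha>0$ and $\gamma,\lambda\in(0,1]$, and write $q:=\gamma\lambda$.

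An update towards target $g$, and its Jacobian in $\theta$, are
$$F_s(\theta,g):=\theta+\alpha\big(g-V_s(\theta)\big)\nabla V_s(\theta),$$
$$D_s(\theta,g):=I-\alpha\nabla V_s\nabla V_s^\top+\alpha(g-V_s)\nabla^2V_s .$$
The result of a sequence of updates is given by $W_0:=\theta_{init}$ and
$$W_{k+1}(g_0,\dots,g_k):=F_{S_k}\big(W_k(g_0,\dots,g_{k-1}),\,g_k\big).$$
The *online λ-return algorithm* computes $\theta_t:=W_t(G_0^{\lambda|t},\dots,G_{t-1}^{\lambda|t})$. Its targets are the interim λ-returns, which we use in recursive form (van Seijen, 2016):
$$G_k^{\lambda|t}=\rho_k+q\,G_{k+1}^{\lambda|t}\quad(k<t),\qquad G_t^{\lambda|t}:=B_{t-1},\tag{1}$$
where
$$B_k:=V_{S_{k+1}}(\theta_k),\qquad \rho_k:=R_{k+1}+\gamma(1-\lambda)B_k .$$

### 2.2 Backward Views and Their Memory

Fix the state sequence. An *$\varepsilon$-summary at time $t$* is a function $x$ of $(R_1,\dots,R_t)\in\mathcal I^t$ with two properties:

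- Some function of $x$ is always within $\varepsilon$ of $\theta_t$.
- Some function of $(x,R_{t+1})$ is always within $\varepsilon$ of $\theta_{t+1}$.

Let $m_t(\varepsilon)$ be the least $M$ for which there is a continuous $\varepsilon$-summary with values in $\mathbb R^M$. Keeping all rewards shows that $m_t(\varepsilon)\le t$.

By a *backward view* we mean any algorithm that carries real variables from step to step and updates them by continuous equations. If it follows the forward view to within $\varepsilon$, its variables form a continuous $\varepsilon$-summary. Lower bounds on $m_t$ therefore apply to it, even if it has unlimited computation and knows all states in advance. Continuity prevents packing many numbers into the digits of one. Our bound in bits does not assume continuity.

## 3. The Weight Curve

By (1), the future affects the first $k$ updates only through the scalar $G_k^{\lambda|t}$. Treating this scalar as a variable gives the *weight curve*:
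$$\Theta_0(z):=\theta_{init},\qquad \Theta_{k+1}(z):=F_{S_k}\big(\Theta_k(\rho_k+qz),\,\rho_k+qz\big).\tag{2}$$

**Proposition 1.** *For $t\ge1$, $\theta_t=\Theta_t(B_{t-1})$. If every $V_s$ is affine, with $\phi_k:=\nabla V_{S_k}$, then $\Theta_t$ is affine with slope $\alpha q\,e_{t-1}$, where $e_k$ is the dutch trace*
$$e_k=q(I-\alpha\phi_k\phi_k^\top)e_{k-1}+\phi_k,\qquad e_{-1}=0.\tag{3}$$
*In that case there is an exact backward view with $2n+1$ variables.*

**Proof.** By (1) and induction on $k$, $\Theta_k(G_k^{\lambda|t})$ is the result of the first $k$ updates made at time $t$. Taking $k=t$ gives the first claim. In the affine case, differentiating (2) gives
$$\Theta_{k+1}'=q(I-\alpha\phi_k\phi_k^\top)\Theta_k'+\alpha q\phi_k,$$
which is (3). It then suffices to store the intercept, the slope and $B_{t-1}$. ∎

True online TD(λ) is thus a way of storing a straight line. Our question is how many parameters the weight curve has when it bends.

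## 4. Lower Bounds on Memory

### 4.1 Generic Initial Weights

We take the initial weights from
$$\mathcal U:=\{\theta:\ \alpha\|\nabla V_s(\theta)\|^2<1\text{ for all }s\},$$
the region where a small update does not overshoot its target. For tabular features this is the condition $\alpha<1$. Nothing is assumed about later weights.

Our proofs use the scalar function
$$\omega_s(\theta,g):=\nabla V_s(\theta)^\top D_s(\theta,g)^{-1}\nabla V_s(\theta),$$
which is rational in $g$. For affine $V_s$ it is constant. In every other case it has a pole.

**Proposition 2.** *Suppose $V_s$ is not affine. For almost every $\theta^*\in\mathcal U$ there are real-analytic functions $a_s,\sigma_s$ near $\theta^*$, with $a_s(\theta^*)\ne0$, such that*
$$\omega_s(\theta,g)-\frac{a_s(\theta)}{g-\sigma_s(\theta)}\tag{4}$$
*extends holomorphically to a neighbourhood of $(\theta^*,\sigma_s(\theta^*))$.*

**Proof.** Drop the index $s$, and write $f=\nabla V$ and $H=\nabla^2V$.

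We first show that $Hf\neq0$ almost everywhere. Otherwise $Hf\equiv0$ by analyticity. Then $\|f\|$ is a constant $c$, and $c>0$ because $V$ is not constant. Also, $f$ is constant along its own flow lines. So $V(\theta+\tau u)=V(\theta)+c\tau$ for $u=f(\theta)/c$ and all real $\tau$. Since $V$ is $c$-Lipschitz,
$$|V(x)-V(\theta)-c\tau|\le c\|x-\theta-\tau u\|.$$
Letting $\tau\to\pm\infty$ gives $V(x)=V(\theta)+c\,u^\top(x-\theta)$, a contradiction.

On $\mathcal U$ the matrix $A:=I-\alpha ff^\top$ is positive definite, and $Z:=A^{-1/2}HA^{-1/2}$ is symmetric and analytic. The number of distinct eigenvalues of $Z$ is the dimension of the span of $I,Z,\dots,Z^{n-1}$. This is the rank of an analytic matrix, so it is locally constant outside a null set. Where it is locally constant, the distinct eigenvalues $\nu_i$ and their spectral projections $\Pi_i$ are analytic, and
$$\omega(\theta,g)=\sum_i\frac{c_i}{1+\alpha(g-V)\nu_i},\qquad c_i:=\|\Pi_iA^{-1/2}f\|^2 .$$
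Take such a point with $Hf\ne0$. Because $f$ is an eigenvector of $A$, the vector $ZA^{-1/2}f$ is a non-zero multiple of $A^{-1/2}Hf$. Hence $c_i\nu_i\ne0$ for some $i$. Put $\sigma=V-1/(\alpha\nu_i)$ and $a=c_i/(\alpha\nu_i)$. The other denominators do not vanish at $g=\sigma$. ∎

We call $\theta_{init}\in\mathcal U$ *generic* if Proposition 2 holds there for every non-affine $V_s$. Almost every point of $\mathcal U$ is generic, and the notion does not involve $\gamma$, $\lambda$ or the stream.

### 4.2 When Does an Exact Backward View Exist?

Let $N_t$ be the number of steps $k<t$ for which $V_{S_k}$ is not affine.

**Theorem 1.** *Let $\theta_{init}$ be generic.*

*(a) For all but countably many $\lambda$, we have $m_t(0)\ge N_t$ for every state sequence and every $t$. In particular, $m_t(0)=t$ if no $V_s$ is affine.*

*(b) If the stream repeats one state whose value is not affine, then $m_t(0)\ge t-1$ for every $\lambda\in(0,1]$.*

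The proof is in Appendix A. Its idea is that the pole in (4) moves as we travel along the weight curve. Functions with a moving pole do not fit in a finite-dimensional space. Each new target can therefore be chosen to deform the curve in a direction that earlier targets cannot produce. The targets need not come near the pole, and $\mathcal I$ may be arbitrarily short.

Proposition 1 and Theorem 1(b) give a characterization.

**Corollary 1.** *Fix $\alpha$, $\gamma$, $\lambda$ and a generic $\theta_{init}$. A backward view with boundedly many variables that is exact on all streams exists if and only if every $V_s$ is affine.*

### 4.3 Approximate Backward Views

The same argument can be made quantitative.

**Theorem 2.** *Let $\theta_{init}$ be generic and $q<1$. Fix a state sequence, and suppose that the rewards $V_{S_k}(\theta_{init})-\gamma V_{S_{k+1}}(\theta_{init})$, which give zero TD error, lie in the interior of $\mathcal I$.*

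*(a) For almost every $\lambda$ there is a constant $C$ such that*
$$m_t(\varepsilon)\ge N_t/2\qquad\text{whenever }0<\varepsilon\le e^{-Ct^2}.$$
*In the same range, an $\varepsilon$-summary with finitely many values needs at least $(N_t/4)\log_2(1/\varepsilon)$ bits.*

*(b) If the stream repeats one state whose value is not affine, these bounds hold for every $\lambda$ with $q\in(0,1)$, with $t-1$ in place of $N_t$.*

The proof is also in Appendix A. When $N_t=t$, taking $t$ of order $\sqrt{\log(1/\varepsilon)}$ gives the rates stated in the introduction.

## 5. Interpolated Online TD(λ)

### 5.1 The Algorithm

Suppose all targets lie in a compact interval $\mathcal J$. Once $K$ further transitions have been seen, the argument of $\Theta_k$ is confined to an interval of length $q^K|\mathcal J|$. On so short an interval, interpolating an analytic curve at $K$ points leaves an error of roughly $(q^K)^K$. The cost of waiting and the cost of interpolating add, while their exponents multiply.

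Algorithm 1 uses this observation. It has equally spaced nodes $y_1,\dots,y_K$ spanning $\mathcal J$ and stores weight vectors $w_1,\dots,w_K$. We write $P$ for the polynomial of degree less than $K$ with $P(y_j)=w_j$.

```
Algorithm 1: interpolated online TD(λ)

INPUT: α, λ, γ, θ_init, J, K ≥ 2
θ ← θ_init;  w_j ← θ_init for all j;  buffer ← empty
For each transition (S, R, S'):
    B ← the point of J nearest to V_{S'}(θ)
    append (S, R + γ(1−λ)B) to the buffer
    If the buffer holds 2K entries:
        w_j ← Replay(y_j, K), simultaneously for all j
        delete the K oldest entries
    θ ← Replay(B, length of the buffer)

Replay(y, l), for a buffer (s_0, ρ_0), ..., (s_{b−1}, ρ_{b−1}):
    g_b ← y
    For k = b−1, ..., 0:  g_k ← ρ_k + γλ g_{k+1}
    x ← P(g_{min(K,b)})
    For k = 0, ..., l−1:  x ← F_{s_k}(x, g_k)
    return x
```

The method stores $O(nK)$ numbers and averages $O(K)$ gradient evaluations per step. It needs no higher derivatives, and each reward affects the weights immediately.

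### 5.2 Accuracy

We assume that updates amplify perturbations more slowly than $\gamma\lambda$ shrinks them.

**Condition 1.** We have $q<1$, and there are a set $\Omega\subseteq\mathbb R^n$ and a compact interval $\mathcal J$ such that:

1. $\mathcal I+\gamma\mathcal J\subseteq\mathcal J$, and $V_s(\Omega)\subseteq\mathcal J$ for all $s$.
2. $W_k\in\Omega$ whenever all its targets lie in $\mathcal J$.
3. Each $V_s$ extends to a bounded holomorphic function on the points of $\mathbb C^n$ within a fixed distance of $\Omega$.
4. $\sup_{\Omega\times\mathcal J}\|D_s\|<1/q$ for all $s$.

For example, take a tanh network with one hidden layer and fixed output weights, with bounded $\mathcal I$ and $\gamma<1$. Let $\Omega=\mathbb R^n$, and let $\mathcal J$ contain $\mathcal I/(1-\gamma)$ and the range of the network. The condition then holds on every stream if
$$\alpha\sup\|\nabla V_s\|^2\le2\qquad\text{and}\qquad\alpha|\mathcal J|\sup\|\nabla^2V_s\|<1/q-1.$$

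**Theorem 3.** *Under Condition 1 there is a constant $C$, independent of $K$, $T$ and the stream, such that the weights $\hat\theta_t$ of Algorithm 1 satisfy*
$$\max_{t\le T}\|\hat\theta_t-\theta_t\|\le C^Tq^{K^2}$$
*whenever the right-hand side is at most 1.*

The proof is in Appendix B. Accuracy $\varepsilon$ is therefore reached with $K=O(\sqrt{T+\log(1/\varepsilon)})$. Storing the whole stream takes $O(T)$ numbers, and Theorem 2 applies at every $t<T$. Together these facts determine the memory cost.

**Corollary 2.** *Suppose that no $V_s$ is affine, that Condition 1 holds, and that either part of Theorem 2 applies. For large $T$ and $0<\varepsilon\le e^{-T}$, the least number of variables in a backward view with error at most $\varepsilon$ over $T$ steps is, up to constant factors,*
$$\min\big\{T,\ \sqrt{\log(1/\varepsilon)}\big\}.$$

In particular, exact equivalence costs order $T$, while an error of $e^{-T}$ costs order $\sqrt T$. The constants may depend on the value function, the parameters and the state sequence.

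## 6. Related Work

### 6.1 Exact Backward Views

True online TD(λ) is due to van Seijen and Sutton (2014). Van Hasselt, Mahmood and Sutton (2014) give a general sufficient condition for equivalence with linear updates. Van Hasselt and Sutton (2015) call bounded per-step cost independence of span, and write the final weights as an affine function of the unknown outcome. The weight curve is the non-linear version of their formula. These papers construct backward views, and Corollary 1 supplies a converse.

### 6.2 Non-Linear Function Approximation

The closest work is van Seijen (2016). It defines the non-linear online λ-return algorithm and states, without a lower bound, that it cannot be rewritten efficiently. It then proposes forward TD(λ), which uses truncated targets as in Cichosz (1995). With $K$ stored transitions, those targets differ from the full λ-return by order $q^K$. Algorithm 1 reaches the exponent $K^2$ and has no delay, but it needs more computation and $K$ copies of the weights.

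### 6.3 Techniques

Bounding continuous encodings with the Borsuk–Ulam theorem follows DeVore, Howard and Micchelli (1989). The fact that a smooth function on $\mathbb R^n$ with constant gradient norm is affine is classical; see Caffarelli and Crandall (2010). Theorem 1 is similar in spirit to non-existence results for finite-dimensional filters, such as Hazewinkel, Marcus and Sussmann (1983), which use Lie algebras.

## 7. Conclusions

Among analytic value functions, only the affine ones have an exact true online method with bounded memory. For the others, each non-affine update generically costs one more stored number. Under Condition 1, a short buffer and a few interpolated weight vectors follow the forward view with memory of optimal order at high accuracy.

The results do not cover non-analytic models such as ReLU networks, and the lower bounds need a continuum of possible rewards. We have not determined the best dependence on $n$ or on $1-\gamma\lambda$, and the bounds need not match when $\varepsilon>e^{-T}$. We make no empirical claims about Algorithm 1.

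## Appendix A. Proofs of Theorems 1 and 2

Throughout, $t\ge1$, and $C$ denotes constants greater than 1 that may change between occurrences but do not depend on $t$. Transposes involve no complex conjugation.

### A.1 Coordinates

Put $\bar g_k:=V_{S_k}(\theta_{init})$. These targets leave the weights at $\theta_{init}$. Given $R_1,\dots,R_t$, define $g=(g_0,\dots,g_{t-1})$ by
$$g_t:=\bar g_t,\qquad g_k:=\rho_k+qg_{k+1}.$$
Since $B_k$ depends only on $R_1,\dots,R_k$, the map from rewards to $(\rho_k)$ is triangular with unit diagonal. So the map from rewards to $g$ is a homeomorphism of $\mathbb R^t$.

Define the real-analytic function
$$\Phi(g,z):=W_{t+1}(g_0+q^tz,\ \dots,\ g_{t-1}+qz,\ \bar g_t+z).$$
By (1),
$$\theta_{t+1}=\Phi(g,z)\qquad\text{for}\qquad z=R_{t+1}+\gamma B_t-\bar g_t.\tag{5}$$

### A.2 The Speed of the Pole

Let $e_k$ be the trace (3) for the features $\phi_k:=\nabla V_{S_k}(\theta_{init})$. For each step with non-affine $V_{S_k}$, define
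$$\beta_k:=1-\alpha q\,\nabla\sigma_{S_k}(\theta_{init})^\top e_{k-1}.$$

**Lemma 1.**

*(i) Outside a countable set of $q$, every $\beta_k$ of every state sequence is non-zero.*

*(ii) For a fixed state sequence and almost every $q\in(0,1)$, there is $c_0\in(0,1)$ with $|\beta_k|\ge c_0^{k+1}$ for all non-affine steps $k$.*

*(iii) For a repeated non-affine state and any $q\in(0,1]$, such a bound holds for all but at most one $k$.*

**Proof.** Each $\beta_k$ is a polynomial in $q$ with constant term 1. There are countably many finite state sequences, which gives (i).

Since $\|I-\alpha\phi_j\phi_j^\top\|\le1$, the coefficients of these polynomials are uniformly bounded. Fix $q_0<q_1<1$. By Jensen's formula, $\beta_k$ has at most $d$ zeros in $|q|\le q_1$, with $d\ge1$ independent of $k$. Divide out their Blaschke factors and apply Harnack's inequality. This gives $|\beta_k(q)|\ge \Delta(q)^d/C$ on $[0,q_0]$, where $\Delta(q)$ is the distance to those zeros, capped at 1. Hence the set of $q\in[0,q_0]$ with $|\beta_k|<2^{-k}$ has measure at most $C2^{-k/d}$. The Borel–Cantelli lemma and (i) give (ii).

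For a repeated state, $e_{k-1}=(1+x+\dots+x^{k-1})\phi_0$ with $x=q(1-\alpha\|\phi_0\|^2)\in(0,1)$. So $\beta_k=b+(1-b)x^k$ for some real $b$. This sequence vanishes at most once, and it either has a non-zero limit or equals $x^k$. ∎

### A.3 Independent Deformations of the Curve

**Lemma 2.** *Fix $c_0\in(0,1)$ and any sufficiently large $C_1$, and put $r:=C_1^{-t}$. Let $\mathcal R\subseteq\{0,\dots,t-1\}$ be a set of $N\ge1$ non-affine steps with $|\beta_k|\ge c_0^t$. Then there is a real $g^*$ with $\|g^*-\bar g\|_\infty\le r/4$ such that:*

*(i) The functions $z\mapsto\partial_{g_j}\Phi(g^*,z)$, $j\in\mathcal R$, are linearly independent.*

*(ii) There is a subspace $\mathcal V\subseteq\mathbb R^t$ of dimension $\lceil N/2\rceil$ in which every unit vector $v$ satisfies*
$$\max_{z\in[-r/2,\,r/2]}\|\partial_v\Phi(g^*,z)\|\ge C^{-t^2}.$$

**Proof.** *Step 1: neighbourhoods.* For each non-affine $s$, take a circle $\Gamma_s$ of radius $\chi\le1/2$ around $\sigma_s(\theta_{init})$. Choose $\chi$, and then $\kappa>0$, small enough that the following hold for complex $\theta$ within $\kappa$ of $\theta_{init}$:

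- The function (4) is holomorphic for $|g-\sigma_s(\theta_{init})|\le2\chi$.
- We have $|\sigma_s(\theta)-\sigma_s(\theta_{init})|\le\chi/4$ and $|a_s(\theta)|\ge1/C$.
- We have $|\det D_s(\theta,g)|\ge1/C$ for $g\in\Gamma_s$.
- For every state, $F_s$, its first derivatives and $D_s^{-1}$ are holomorphic and bounded when $|g-V_s(\theta_{init})|\le\kappa$.

The last property is available because $\theta_{init}\in\mathcal U$.

By induction, $\|W_k-\theta_{init}\|$ is at most $C^k$ times the largest deviation of its targets from $\bar g$, as long as this bound is below $\kappa$. For large $C_1$ we therefore have $r\le\chi/4$, and all updates defining $\Phi(g,z)$ stay in the above neighbourhoods for complex $\|g-\bar g\|_\infty\le r$ and $|z|\le r$.

Let $x_k(z)$ be the weights after the first $k$ of these updates. Define
$$f_k:=\nabla V_{S_k}(x_k),\qquad D_k:=D_{S_k}(x_k,\,g_k+q^{t-k}z),$$
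$$E_k:=D_{k-1}\cdots D_0,\qquad Y_j:=E_{j+1}^{-1}f_j,$$
with $E_0=I$. These functions of $z$, and the inverses $E_k^{-1}$, are bounded by $C^t$. The chain rule and the definitions give
$$\partial_{g_j}\Phi=\alpha E_{t+1}Y_j,\qquad f_k^\top E_kY_k=\omega_{S_k}(x_k,\,g_k+q^{t-k}z).\tag{6}$$
Note that $x_k$, $f_k$, $E_k$ and $Y_0,\dots,Y_{k-1}$ depend on $g$ only through $g_0,\dots,g_{k-1}$.

For $k\in\mathcal R$, the second expression in (6), viewed as a function of $g_k$, has a pole at
$$p_k(z):=\sigma_{S_k}(x_k(z))-q^{t-k}z.$$
This point lies inside $\Gamma_{S_k}$. At $g=\bar g$ we have $x_k'(0)=q^{t-k}\alpha q\,e_{k-1}$, and so $p_k'(0)=-q^{t-k}\beta_k$. By Cauchy's estimates there is $\ell$ with $C^{-t}\le\ell\le r/4$ such that
$$|p_k'(0)|\ge(qc_0)^t/2\qquad\text{whenever }\|g-\bar g\|_\infty\le\ell.\tag{7}$$

We now choose real targets $g_k$ in increasing order of $k$, each within $\ell$ of $\bar g_k$. For $k\notin\mathcal R$ we take $g_k=\bar g_k$. For $k\in\mathcal R$ we use Steps 2 and 3.

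*Step 2: a functional that ignores earlier targets.* By (7), the function
$$b_i(z):=a_{S_k}(x_k(z))\,\big(p_k(z)-p_k(0)\big)^i$$
vanishes at 0 to order exactly $i$. So $b_0,\dots,b_{t-1}$ form a basis of the power series modulo $z^t$. Since $k<t$, there is a real linear functional $\Lambda_k$ of the first $t$ Taylor coefficients such that
$$\Lambda_k[f_k^\top E_kY_j]=0\quad(j<k),\qquad \max_{i<t}|\Lambda_k[b_i]|=1.$$

We bound its size. The function $p_k-p_k(0)$ is bounded on $|z|\le r$ and satisfies (7). By Rouché's theorem it has a holomorphic inverse on a disc of radius $C^{-t}$ around 0, with values in $|z|\le r/2$. The coordinates of a function $\psi$ in the basis $(b_i)$ are the Taylor coefficients of $\psi/a_{S_k}(x_k)$ composed with this inverse. Cauchy's estimates then give
$$|\Lambda_k[\psi]|\le C^{t^2}\max_{|z|\le r/2}|\psi(z)|.\tag{8}$$

*Step 3: choosing the target.* Define
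$$h(y):=\Lambda_k\big[z\mapsto\omega_{S_k}(x_k(z),\,y+q^{t-k}z)\big].$$
By (4) and the residue theorem,
$$\frac1{2\pi \mathrm i}\oint_{\Gamma_{S_k}}\big(y-p_k(0)\big)^i\,\omega_{S_k}(x_k(z),\,y+q^{t-k}z)\,dy=b_i(z).$$
Apply $\Lambda_k$, choosing $i$ with $|\Lambda_k[b_i]|=1$. The circle has radius below 1 and $|y-p_k(0)|\le1$ on it. Hence $|h|\ge1$ somewhere on the circle.

By Cramer's rule, $\omega_{S_k}(x_k(z),y+q^{t-k}z)$ is a ratio of polynomials in $y$ of degree at most $n$, with denominator $\det D_{S_k}$. The functional $\Lambda_k$ takes fewer than $t$ derivatives in $z$. Therefore
$$h=P/Q^t,\qquad Q(y):=\det D_{S_k}(x_k(0),y),$$
for a polynomial $P$ of degree at most $nt$. By Step 1, $|P|\ge C^{-t}$ somewhere on the circle.

Bernstein's growth inequality bounds a polynomial of degree $d$ on this fixed circle by $(C/\ell)^d$ times its maximum on $[\bar g_k-\ell,\bar g_k+\ell]$. Also, $|Q|\le C$ on that interval. So the interval contains a point $g_k$ with
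$$|h(g_k)|\ge C^{-t}(\ell/C)^{nt}\ge C^{-t^2}.\tag{9}$$

*Step 4: singular values.* Let $g^*$ be the resulting vector of targets, and consider the real matrix
$$X_{kj}:=\Lambda_k[f_k^\top E_kY_j],\qquad k,j\in\mathcal R.$$
It is triangular by Step 2. By (6), (8) and (9), there is $B=C^{t^2}$ such that $\|X\|\le B$ and $|X_{kk}|\ge1/B$. So $X$ is invertible, the $Y_j$ are independent, and (6) gives (i).

Let $\mu_1\ge\dots\ge\mu_N$ be the singular values of $X$, and put $m=\lceil N/2\rceil$. Then
$$B^{-N}\le|\det X|\le B^{m-1}\mu_m^{N-m+1},$$
which implies $\mu_m\ge B^{-3}$. Let $\mathcal V$ be the span of the top $m$ right singular vectors, extended by zeros outside $\mathcal R$. For a unit vector $v\in\mathcal V$ we have $\|Xv\|\ge B^{-3}$, and
$$(Xv)_k=\alpha^{-1}\Lambda_k\big[f_k^\top E_kE_{t+1}^{-1}\,\partial_v\Phi(g^*,\cdot)\big].$$
By (8), $\|\partial_v\Phi(g^*,z)\|\ge C^{-t^2}$ at some complex point with $|z|\le r/2$.

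It remains to move this point to the real axis. The two-constants theorem for the disc $|z|<r$, slit along $[-r/2,r/2]$, gives an absolute constant $\eta\in(0,1)$ with
$$\max_{|z|\le r/2}\|\psi\|\le\Big(\max_{[-r/2,\,r/2]}\|\psi\|\Big)^{\eta}\Big(\max_{|z|\le r}\|\psi\|\Big)^{1-\eta}$$
for every holomorphic $\psi$. For $\psi=\partial_v\Phi(g^*,\cdot)$ the last factor is at most $C^t$. This gives (ii). ∎

### A.4 Proof of Theorem 1

Fix $t$, and let $\mathcal R$ consist of all non-affine steps $k<t$ with $\beta_k\ne0$. By Lemma 1, its size $N$ equals $N_t$ in case (a) and is at least $t-1$ in case (b). We may assume $N\ge1$. Lemma 2 applies with a small enough $c_0$.

By Lemma 2(i) there are real points $z_1,\dots,z_N$ for which the Jacobian of
$$\Psi(g):=\big(\Phi(g,z_1),\dots,\Phi(g,z_N)\big)$$
in the coordinates $\mathcal R$ has a non-zero $N\times N$ minor at $g^*$. This minor is real-analytic on $\mathbb R^t$. It is therefore non-zero at some point of the open set of vectors $g$ produced by rewards in the interior of $\mathcal I^t$. So $\Psi$ is injective on a small $N$-dimensional ball inside that set.

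Suppose two points of the ball have the same exact summary. Then they have the same $\theta_t$, hence the same $B_t$, and the same $\theta_{t+1}$ for every $R_{t+1}\in\mathcal I$. By (5), their functions $\Phi(g,\cdot)$ agree on an interval, and by analyticity on all of $\mathbb R$. The two points then have the same $\Psi$, so they coincide.

A continuous exact summary thus maps an $N$-dimensional ball injectively into $\mathbb R^M$. By invariance of domain, $M\ge N$. ∎

### A.5 Proof of Theorem 2

By Lemma 1, we can apply Lemma 2 with $c_0$ independent of $t$. We have $N=N_t$ in case (a) and $N\ge t-1$ in case (b), and may assume $N\ge1$.

*The required rewards are admissible.* Let $g$ and $z$ be real, with $\|g-\bar g\|_\infty\le r$ and $|z|\le r$. Since $\|D_s(\theta_{init},V_s(\theta_{init}))\|\le1$, we may take $\kappa$ so small that $\|D_s\|\le L$ on the neighbourhoods in the last item of Step 1, where $1<L<1/q$. By (1), for $j\le k<t$,
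$$G_j^{\lambda|k+1}=g_j+q^{k+1-j}(B_k-g_{k+1}).$$
Put $d_k:=\|\theta_k-\theta_{init}\|$. While the updates stay in the neighbourhoods, every iterate computed at time $k+1$ is within
$$C\sum_{j\le k}L^{k-j}\big(r+q^{k+1-j}d_k\big)\le C^{k+1}r+Cd_k$$
of $\theta_{init}$. Induction gives $d_k\le C^tr$ for $k\le t$, with $C$ independent of $C_1$. For large $C_1$ the updates therefore do stay in the neighbourhoods.

The rewards that produce $(g,z)$ are
$$R_{k+1}=g_k-qg_{k+1}-\gamma(1-\lambda)B_k\quad(k<t),\qquad R_{t+1}=z+\bar g_t-\gamma B_t.$$
Each $R_{k+1}$ is within $C^tr$ of $\bar g_k-\gamma\bar g_{k+1}$. For large $C_1$, they all lie in $\mathcal I$.

*Histories with the same summary are close.* Let $\delta=C^{-t^2}$ be the bound in Lemma 2(ii). By Cauchy's estimates, the first and second derivatives of $\Phi$ are at most $C^t$ for $\|g-\bar g\|_\infty\le r/2$ and $|z|\le3r/4$. So there is a ball $\mathcal B\subseteq g^*+\mathcal V$, centred at $g^*$ and of radius $\tau$ with $C^{-t^2}\le\tau\le r/4$, on which the following holds. For any $g,g'\in\mathcal B$, some real $|z|\le r/2$ satisfies
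$$\|\Phi(g,z)-\Phi(g',z)\|\ge\tfrac\delta2\|g-g'\|.$$

Suppose $g$ and $g'$ have the same $\varepsilon$-summary. Choose $R_{t+1}$ so that the history $g$ yields this $z$ in (5). The two values of $\theta_t$ differ by at most $2\varepsilon$, so the history $g'$ yields some $z'$ with $|z-z'|\le C\varepsilon\le r/4$. The two values of $\theta_{t+1}$ also differ by at most $2\varepsilon$. Hence
$$\tfrac\delta2\|g-g'\|\le2\varepsilon+C^t\varepsilon .$$
If the constant in the hypothesis $\varepsilon\le e^{-Ct^2}$ is large enough, it follows that
$$\|g-g'\|<\varepsilon^{3/4},\qquad\text{while}\qquad\tau\ge\varepsilon^{1/4}.\tag{10}$$

*Counting.* Let $m=\lceil N/2\rceil$. By the Borsuk–Ulam theorem, a continuous map into $\mathbb R^M$ with $M<m$ identifies two antipodal points on the boundary of $\mathcal B$. This contradicts (10), so $m_t(\varepsilon)\ge m$.

By a volume comparison, $\mathcal B$ contains at least $(\tau/\varepsilon^{3/4})^m\ge\varepsilon^{-m/2}$ points with pairwise distances at least $\varepsilon^{3/4}$. By (10), their summaries are distinct. This takes at least $(m/2)\log_2(1/\varepsilon)$ bits. ∎

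## Appendix B. Proof of Theorem 3

Hats denote quantities computed by Algorithm 1. Let $\hat\Theta_k$ be the curve obtained from (2), without interpolation, using $\hat\rho_k$ in place of $\rho_k$.

If $B,y\in\mathcal J$ and $R\in\mathcal I$, then $R+\gamma(1-\lambda)B+qy\in\mathcal J$. By induction, all targets in both algorithms lie in $\mathcal J$. Moreover, $\theta_k\in\Omega$, $B_k\in\mathcal J$ and $\hat\Theta_k(\mathcal J)\subseteq\Omega$. If $T<2K$ the two algorithms coincide, so assume $2K\le T$.

By Condition 1 and Cauchy's estimates, there are constants $\kappa,c>0$ and $L\in(1,1/q)$ such that
$$\|\partial_\theta F_s\|\le L,\qquad\|\partial_gF_s\|\le c$$
within complex distance $\kappa$ of $\Omega\times\mathcal J$.

*Step 1: the curves are uniformly analytic.* Put $a:=cq/(1-Lq)$, and choose $r>0$ with $(a+1)r<\kappa$. We claim that for $y\in\mathcal J$ the function $\hat\Theta_k(y+\zeta)$ is holomorphic on $|\zeta|\le r$, with
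$$\|\hat\Theta_k(y+\zeta)-\hat\Theta_k(y)\|\le a|\zeta|.$$
This is clear for $k=0$. It passes to $k+1$ by (2), because $Laq+cq=a$. Cauchy's estimates now give
$$\|\hat\Theta_k^{(K)}\|/K!\le a\,r^{1-K}\qquad\text{on }\mathcal J.\tag{11}$$

*Step 2: interpolation error.* After $i$ deletions, the buffer starts at step $iK$. The stored polynomial $P_i$ then approximates
$$U_i(y):=\hat\Theta_{iK}\Big(\sum_{j<K}q^j\hat\rho_{iK+j}+q^Ky\Big).$$
Let $\Delta_i:=\max_{\mathcal J}\|P_i-U_i\|$. Both functions equal $\theta_{init}$ for $i=0$, so $\Delta_0=0$.

The $K$-th derivative of $U_i$ carries the factor $q^{K^2}$. By (11), interpolating $U_i$ at the $K$ nodes therefore has error at most $a\,r^{1-K}|\mathcal J|^Kq^{K^2}$. Errors in the node values are amplified by at most
$$\sum_{j=0}^{K-1}\frac{(K-1)^{K-1}}{j!\,(K-1-j)!}\le(2e)^K.$$

If Replay started from $U_i$ instead of $P_i$, then by (2) the new node values would be exactly $U_{i+1}(y_j)$. Each update multiplies the starting error by at most $L$, while that error is below $\kappa$. Hence
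$$\Delta_{i+1}\le(2eL)^K\Delta_i+C^Kq^{K^2}.\tag{12}$$
Since $iK\le T$, we get $\Delta_i\le C^Tq^{K^2}$. Producing $\hat\theta_t$ takes fewer than $2K$ further updates, so
$$\|\hat\theta_t-\hat\Theta_t(\hat B_{t-1})\|\le\eta:=C^Tq^{K^2}.$$

*Step 3: bootstrapping.* Let $d_t:=\|\hat\theta_t-\theta_t\|$. Projection onto $\mathcal J$ does not increase distances, so $|\hat B_j-B_j|\le Cd_j$ while $d_j<\kappa$.

The vectors $\hat\Theta_t(\hat B_{t-1})$ and $\theta_t$ are values of $W_t$ at two target sequences in the convex set $\mathcal J^t$. By (1), their $k$-th targets differ by at most $C\sum_{j=k}^{t-1}q^{j-k}d_j$. On $\mathcal J^t$ we have $\|\partial_{g_k}W_t\|\le cL^{t-1-k}$. Summing over $k$ and using $Lq<1$ gives
$$d_t\le\eta+C\sum_{j<t}L^{t-1-j}d_j.\tag{13}$$
By induction, $d_t\le(L+C)^t\eta$, which has the claimed form.

Finally, enlarge the constant in the theorem. The hypothesis $C^Tq^{K^2}\le1$ then keeps all the errors above smaller than $\kappa$, which justifies the inductions. ∎

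*Finite precision.* Suppose the stored weights, rewards and bootstrap values are rounded to precision $q^{K^2}$, keeping rewards in $\mathcal I$ and bootstrap values in $\mathcal J$. This adds at most $C^Kq^{K^2}$ to (12) and $C^Tq^{K^2}$ to (13), so the theorem still holds. The weights have size $O(T)$, and $T=O(K^2)$ under the hypothesis of the theorem. Hence $O(K^3)$ bits suffice. For $e^{-T^2}\le\varepsilon\le e^{-T}$ this is $O(\log^{3/2}(1/\varepsilon))$, which matches Theorem 2.
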